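# Cutting Plane Tracking and Overshoot: A Sharp Convergence Criterion for a Class of Linear Trackers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhong and Angeli decentralise the cutting plane method by passing the solutions of local linear programs through a dynamic average tracker. We determine which trackers can be used, among the stable linear time-invariant ones that act on a common input as the identity or as a first-order lag. We assume strongly convex costs, Slater's condition, a separate model of each dual function, bounded nonnegative multipliers, and eventual delivery of all but finitely many cuts. The primal iterates then reach the optimum on every problem if and only if the tracker's impulse response is nonnegative. Otherwise, on some problem, one lost cut causes a permanent constraint violation. For a damped first-order tracker with symmetric positive semidefinite weights on a connected graph, the largest safe gain is the smallest grounded Laplacian eigenvalue, which is at most 1/N for N agents. A scalar example on a periodic network shows that the convergence theorem of Zhong and Angeli is false as stated.**

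***Index Terms*—Cutting Plane, Dynamic Average Tracking, External Positivity, Distributed Algorithm**

## I. Introduction

CUTTING plane methods [2] are attractive for multi-agent optimisation because they need no step size. They can be distributed by exchanging sets of constraints [3]. Zhong and Angeli [1] proposed another route. Each agent optimises its own polyhedral model of the dual function, and a dynamic average tracker [4], [5] turns the local solutions into sample points. They state a convergence theorem for one tracker and suggest that most consensus schemes could replace it. Their later method [6] uses a proximity-based consensus rule and is not examined here.

We ask which linear trackers can play this role. Within the class defined in Section III, the answer is: exactly those with a nonnegative impulse response, a property known as external positivity [7]. Such trackers tolerate unbounded cut delays, finitely many lost cuts and arbitrary tie-breaking. Every other tracker in the class fails on some problem after one lost cut, even though every local problem has a unique solution. Consequently, the only safe tracker in the class that preserves the network average is instantaneous exact averaging.

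The criterion concerns separate models of the dual functions, which is the formulation analysed in [1, (11)–(12)]. The pseudocode in [1] stores summed cuts instead. Section IV refutes [1, Theorem 3] for both formulations. The gap lies in [1, Lemma 1]: lexicographic selection does not make the local solutions converge.

The closest positive results known to us concern in-out separation and dual price smoothing [8], [9], where one master problem is sampled at a convex combination of earlier points. We borrow their use of convex combinations, but our agents have different models and sample different points. Incremental and asynchronous bundle methods [10], [11] allow incomplete information, but stabilise the master problem. Designed examples of non-convergent iterates for other methods appear in [12], [13]. In our general construction the optimal value is missed as well.

## II. Problem Setup and Preliminaries

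The agents $\mathcal N=\{1,\dots,N\}$, $N\ge2$, solve

$$\min_{x_i\in\mathcal X_i}\ \sum_{i\in\mathcal N}f_i(x_i)\quad\text{s.t.}\quad\sum_{i\in\mathcal N}g_i(x_i)\le\mathbf 0.\tag{1}$$

*Assumption 1 (Problem Data):* Each $f_i:\mathbb R^{n_i}\to\mathbb R$ is strongly convex, each $g_i:\mathbb R^{n_i}\to\mathbb R^s$ is convex, and each $\mathcal X_i$ is convex and compact. Slater's condition holds.

Let $x^*$ be the solution of (1). We negate the dual functions, so that all dual problems are minimisations:

$$\varphi_i(\mu)=\max_{x\in\mathcal X_i}\{-f_i(x)-\mu^Tg_i(x)\},\qquad\Phi=\sum_i\varphi_i.\tag{2}$$

By strong duality, $\Phi^*:=\min_{\mu\ge\mathbf0}\Phi(\mu)=-\sum_if_i(x_i^*)$.

### A. Cuts and Their Realisation

At its sample point $\mu_k^i$, agent $i$ computes the maximiser $x_k^i$ in (2). This gives the *cut*

$$\ell_k^i(y)=-f_i(x_k^i)-y^Tg_i(x_k^i),$$

an affine minorant of $\varphi_i$ that is exact at $\mu_k^i$.

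Our examples prescribe the cuts first and recover the problem afterwards. The tool is a form of the interpolation condition of [14]. All lemmas are proved in the Appendix.

*Lemma 1:* Consider a bounded family of points $\mu_k\in\mathbb R^s$ and a family of affine functions $\ell_k$ with bounded coefficients. Suppose that, for some $\sigma>0$ and all $k,m$,

$$\ell_k(\mu_k)-\ell_m(\mu_k)\ge\tfrac\sigma2\|\nabla\ell_k-\nabla\ell_m\|^2.\tag{3}$$

Then there are a strongly convex $f$ and a box $\mathcal X$ with $\mathbf0$ in its interior such that, with $g(x)=x$, the cut at $\mu_k$ is $\ell_k$ for every $k$.

An *idle* agent has $f_i(x)=x^2$, $g_i\equiv\mathbf0$ and $\mathcal X_i=[-1,1]$, so all its cuts are zero. A problem made of idle agents and at least one agent from Lemma 1 satisfies Assumption 1.

## III. Cutting Planes with a Linear Tracker

A tracker with impulse response $H_t\in\mathbb R^{N\times N}$ maps the local solutions $y_k^i$ to the sample points

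$$\mu_k^i=\sum_{t\ge0}\sum_{j\in\mathcal N}H_t^{ij}\,y_{k-t}^j,\tag{4}$$

where $y_k^j=y_0^j\ge\mathbf0$ for $k<0$. Write $\Pi=\frac1N\mathbf1\mathbf1^T$.

*Assumption 2 (Stable Average Tracking):* $\sum_t\|H_t\|<\infty$ and $\sum_tH_t=\Pi$.

*Assumption 3 (Common Input):* For some gain $\theta\in(0,1]$ and all $t\ge0$, $H_t\mathbf1=\theta(1-\theta)^t\mathbf1$, with $0^0=1$.

Under Assumption 3, as long as all agents have had the same inputs, their common sample obeys

$$\mu_k=(1-\theta)\mu_{k-1}+\theta y_k.\tag{5}$$

For $\theta=1$, the assumption says only that a common input is reproduced exactly.

### A. Communication and Local Models

At step $k\ge1$, agent $i$ holds its own earlier cuts, all initial cuts $\ell_0^j$, and whichever other cuts $\ell_m^j$, $m<k$, have reached it. No cut is discarded. Let $\varphi_k^{i:j}$ be the maximum of the cuts of agent $j$ that it holds. It computes

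$$y_k^i\in\arg\min_{y\ge\mathbf0}\sum_{j\in\mathcal N}\varphi_k^{i:j}(y).\tag{6}$$

The optimal value $Q_k^i$ of (6) satisfies $Q_k^i\le\Phi^*$.

A run of (4), (6) is *admissible* if the $y_k^i$ exist and are bounded, the samples are nonnegative, and each agent eventually receives all but finitely many cuts. Existence and boundedness are automatic if $\sum_ig_i(x_0^i)<\mathbf0$. A tracker is *safe* if $x_k^i\to x_i^*$ for all $i$, in every admissible run on every problem satisfying Assumption 1.

The delivery condition differs from the connectivity assumption of [1]. It allows cuts to be relayed over a sparse graph with arbitrary finite delays, but it excludes infinitely many losses.

### B. The Damped First-Order Tracker

Let $W$ be doubly stochastic with $W^t\to\Pi$. Starting from $z_0^i=y_0^i$ and $\mu_0^i=\frac1N\sum_jy_0^j$, set

$$z_k^i=(1-\theta)z_{k-1}^i+\theta y_k^i,\qquad\mu_k^i=\sum_jW_{ij}\mu_{k-1}^j+z_k^i-z_{k-1}^i.\tag{7}$$

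For $\theta=1$, this is the tracker of [1] with constant weights. Its generating function is

$$H(\zeta)=\sum_tH_t\zeta^t=\frac{\theta(1-\zeta)}{1-(1-\theta)\zeta}(I-\zeta W)^{-1},\tag{8}$$

so Assumptions 2 and 3 hold. Let $B_i$ be $W$ with row and column $i$ deleted. The matrix $I-B_i$ is the Laplacian grounded at $i$.

*Lemma 2:* Let $W$ be stochastic, irreducible, symmetric and positive semidefinite. The impulse response of (7) is entrywise nonnegative if and only if

$$\theta\le\theta^*(W):=\min_i\lambda_{\min}(I-B_i).$$

Moreover, $0<\theta^*(W)\le1/N$.

### C. Hiding a Cut by Overshoot

We now design tracker inputs under which an agent finds an important cut only once. Its later samples always fall where another cut is higher.

Let Assumptions 2 and 3 hold. Fix an agent $j$, a set $S$ with $j\in S\subsetneq\mathcal N$, and a group $G\in\{S,\mathcal N\setminus S\}$. Put $h_t=\sum_{i\in G}H_t^{ji}$, and suppose that for some lag $L$

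$$h_L=-2\chi<0.\tag{9}$$

Choose an integer $P\ge\max\{3,L+1\}$ with $\sum_{t\ge P}|h_t|\le\chi$, and set

$$a=\max\Big\{3/\theta,\ 1+\max_i\sum_{t,l}|H_t^{il}|\Big\}.$$

We work with vectors $w=(u_0,\dots,u_{L+P},v_0,\dots,v_{L+P})\in\mathbb R^D$, where $D=2(L+P+1)$. The $p$th coordinate is $[w]_p$, and $e(u_r)$, $e(v_r)$ are the unit vectors. Put $\kappa(w)=\sum_ru_r+2\sum_rv_r$ and $J=D+L+3$. Define $\pi_0=0$ and

$$\begin{aligned}
\pi_p&=-[w]_p&&(1\le p\le D),\\
\pi_{D+1}&=1-\textstyle\sum_r(u_r+v_r),\\
\pi_{D+1+r}&=u_r+v_r-\theta/2&&(1\le r\le L),\\
\pi_{J-1}&=1-\textstyle\sum_rv_r,\\
\pi_J&=3-\kappa(w).
\end{aligned}$$

Let $M$ be the maximum of all $|\pi_p|$ on $[-a,a]^D$.

Given $\delta\in(0,1)$, we prescribe inputs $\omega_k^i\in\mathbb R^D$ and write $w_k^i$ for the outputs of (4). At step $k\ge0$, agent $j$ *reports* the smallest index $p(k)\in\{0,\dots,J\}$ that maximises $\delta^p\pi_p(w_k^j)$.

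The common initial input has $v_0=2$ and all other coordinates equal to $\theta/8$. Every $\pi_p$ with $p\ge1$ is negative there, so $p(0)=0$. For $k\ge1$ there are three stages.

1. While some index in $\{1,\dots,D+1\}$ has not been reported before step $k$, let $p$ be the least such index. Every agent uses $\omega_k^i=(0,\dots,0,-a,\dots,-a)$, with $p-1$ zeros.
2. Next, every agent uses $e(u_0)$, up to and including the first step $k^*$ at which $J-1$ is reported.
3. At step $k^*+m$, $m\ge1$, the agents in $S$ use $e(v_{r(m)})$ and the others use $e(u_{r(m)})$. The sequence $r(1),r(2),\dots$ runs once through $1,\dots,L$ and then repeats $L+1,\dots,L+P$ periodically.

*Lemma 3:* There are arbitrarily small $\delta>0$ for which the following hold.

(i) The indices $1,\dots,D+1,J-1$ are first reported in this order. No other positive index is reported up to step $k^*$.

(ii) After $k^*$, only indices in $\{1,\dots,J-2\}$ are reported, and eventually only those in $\{1,\dots,D\}$. For $1\le r\le L$, the index $D+1+r$ is not reported before step $k^*+r$.

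(iii) All $w_k^i$ lie in $[-a,a]^D$. The largest of the numbers $\delta^p\pi_p(w_k^j)$ exceeds the others by a positive margin independent of $k$.

### D. Technical Analysis

Write $\hat\mu_K^i=\frac1K\sum_{k=1}^K\mu_k^i$ for the running mean of the samples.

*Theorem 4:* Let Assumption 2 hold.

(i) Suppose that every $H_t$ is entrywise nonnegative. Then, under Assumption 1, every admissible run satisfies, for all $i,j$,

$$x_k^i\to x_i^*,\qquad Q_k^i\to\Phi^*,\qquad\hat\mu_k^i-\hat\mu_k^j\to\mathbf0,\qquad\Phi(\hat\mu_k^i)\to\Phi^*.$$

(ii) Suppose that Assumption 3 holds and some $H_t$ has a negative entry. Then there are a problem with linear $g_i$ satisfying Assumption 1, an admissible run and $\gamma>0$ with the following properties. One cut fails to reach some agents, and all other cuts reach every agent without delay. Every problem (6) has a unique solution. For all $i$ and $k\ge1$, $Q_k^i\le\Phi^*-\gamma$. For all $i$ and all large $k$,

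$$\min\{\Phi(\mu_k^i),\Phi(\hat\mu_k^i)\}\ge\Phi^*+\gamma,\qquad\mathbf1^T\sum_lg_l(x_k^l)\ge\gamma.\tag{10}$$

In particular, under Assumptions 2 and 3, a tracker is safe if and only if its impulse response is nonnegative.

*Proof:* (i) Let $T_j(y)=-f_j(x_j^*)-y^Tg_j(x_j^*)$. Feasibility of $x^*$ gives $\sum_jT_j(y)\ge\Phi^*$ for $y\ge\mathbf0$. If $\sigma$ is a common modulus of strong convexity of the $f_j$, then

$$\Delta_k^j:=(\varphi_j-T_j)(\mu_k^j)\ge\tfrac\sigma2\|x_k^j-x_j^*\|^2.\tag{11}$$

The models $\varphi_k^{i:j}$ are nondecreasing in $k$, lie below $\varphi_j$ and share a Lipschitz constant. They therefore converge, uniformly on bounded sets, to limits $\bar\varphi^{i:j}$. The numbers $E_k^{ij}=(\bar\varphi^{i:j}-T_j)(y_k^i)$ are bounded, and

$$\sum_jE_k^{ij}=Q_k^i-\sum_jT_j(y_k^i)+o(1)\le o(1).\tag{12}$$

For large $k$, the cut $\ell_k^j$ eventually reaches every agent, so $\ell_k^j\le\bar\varphi^{i:j}$ for all $i$. Since (4) is a convex combination and $\ell_k^j-T_j$ is affine,

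$$\Delta_k^j=\sum_{t,i}H_t^{ji}(\ell_k^j-T_j)(y_{k-t}^i)\le\sum_{t,i}H_t^{ji}E_{k-t}^{ij}.\tag{13}$$

Average (13) over $k=1,\dots,K$. Shifting a bounded sequence by $t$ changes its average by $O(\min\{1,t/K\})$. Dominated convergence, $\sum_tH_t^{ji}=1/N$ and (12) thus give

$$\frac1K\sum_{k=1}^K\sum_j\Delta_k^j\le\frac1{NK}\sum_{k=1}^K\sum_{i,j}E_k^{ij}+o(1)\le o(1).$$

By (11), $x_k^j\to x_j^*$ for all $j$ along a subsequence. Along it, $\ell_k^j\to T_j$ pointwise. Hence $\bar\varphi^{i:j}\ge T_j$, so every $E_k^{ij}$ is nonnegative.

Now (12) forces $E_k^{ij}\to0$ along the whole sequence. Then (13) gives $\Delta_k^j\to0$, and so $x_k^j\to x_j^*$. Since $Q_k^i\le\Phi^*\le\sum_jT_j(y_k^i)$, (12) also shows that both outer terms tend to $\Phi^*$.

Finally, let $\hat y_K=\frac1{NK}\sum_{k=1}^K\sum_iy_k^i$. The shift estimate gives $\hat\mu_K^j-\hat y_K\to\mathbf0$. The function $\varphi_j-T_j$ is nonnegative, convex and Lipschitz, so it tends to zero at $\hat\mu_K^j$ and therefore at $\hat y_K$. Also $\sum_jT_j(\hat y_K)\to\Phi^*$. Thus $\Phi(\hat y_K)$ and $\Phi(\hat\mu_K^j)$ tend to $\Phi^*$.

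(ii) Let $H_L^{jl}<0$. Take $S=\{j\}$ if $l=j$, and $S=\mathcal N\setminus\{l\}$ otherwise. Then (9) holds with $G=\{l\}$. The rest of the proof applies to any $S$ and $G$ satisfying (9). Take a sufficiently small $\delta$ from Lemma 3, put $\gamma=\delta^J$, and then take a sufficiently small $\varepsilon>0$.

*Step 1: the intended run.* Let $s=D+1$ and $b=1/\theta-1/2$. Represent the multiplier $(\xi+b,\,w+a\mathbf1)$ by $(\xi,w)$, so the domain becomes $\xi\ge-b$, $w\ge-a\mathbf1$. Put

$$\xi_k=(-\theta/2)^k,\qquad\tau_0=1,\qquad\tau_1=-b,\qquad\tau_k=\tfrac12(\xi_{k-1}+\xi_{k-2})\quad(k\ge2).$$

Then $\xi_k=(1-\theta)\xi_{k-1}+\theta\tau_k$ for $k\ge1$. By (5), the inputs $y_k^i=(\tau_k,\omega_k^i)$ produce the samples $\mu_k^i=(\xi_k,w_k^i)$. All these points are bounded and lie in the domain.

*Step 2: the problem.* Put $\Lambda_p=\gamma\kappa+\delta^p\pi_p$, and note that $\Lambda_J\equiv3\gamma$. Assign to agent $j$ the cut $\Lambda_{p(k)}$ at $\mu_k^j$. Also assign it $\Lambda_J$ at $\mu^\circ=(0,w^\circ)$, where $w^\circ$ has $v_0=1$ and all other coordinates equal to $\theta/(4D)$. At $w^\circ$, only $\pi_J$ is positive. There are finitely many distinct cuts, so Lemma 3(iii) implies (3) for some $\sigma>0$.

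Choose an agent $j'\ne j$, whose role is to steer the local solutions. Let $c_m(w)$ be the sum of those coordinates of $w$ that vanish in all the vectors $\omega_{m+1}^i,\omega_{m+2}^i$, $i\in\mathcal N$. Then $|c_m|\le M$ on $[-a,a]^D$. At $\mu_m^{j'}$, assign to agent $j'$ the cut

$$\Gamma_m(\xi,w)=\xi_m\xi-\tfrac12\xi_m^2+\varepsilon\xi_m^2c_m(w).$$

Also assign it $\Gamma_\infty=0$ at $\mu_\infty^{j'}=\mu^\circ$, with $\xi_\infty=0$. For $k\ne m$ we have $|\xi_k|,|\xi_m|\le2|\xi_k-\xi_m|$. Hence

$$(\Gamma_k-\Gamma_m)(\mu_k^{j'})\ge(\tfrac12-8\varepsilon M)(\xi_k-\xi_m)^2,$$

$$\|\nabla\Gamma_k-\nabla\Gamma_m\|\le(1+4\varepsilon\sqrt D)\,|\xi_k-\xi_m|,$$

and (3) holds for small $\varepsilon$.

Realise both agents by Lemma 1 and make all others idle. Then $\varphi_j\ge3\gamma$ and $\varphi_{j'}\ge0$, with equality at $\mu^\circ$, so $\Phi^*=3\gamma$. The cut $\ell_{k^*}^j=\Lambda_{J-1}$ reaches only the agents in $S$. Every other cut reaches all agents without delay.

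*Step 3: the local problems produce the intended run.* We use induction on $k$. At $k=1$, the objective $\Lambda_0+\Gamma_0$ increases strictly in every coordinate. Its unique minimiser is $(-b,-a\mathbf1)$, as intended, and its value there is negative.

For $k\ge2$, agent $i$ minimises

$$V(w)+\max_{m<k}\Gamma_m(\xi,w),\qquad V=\max_{p\in\mathcal K}\Lambda_p,\tag{14}$$

where $\mathcal K\subseteq\{0,\dots,J-1\}$ is the set of indices it holds, and $0\in\mathcal K$. Consider the linear program

$$\min\{\kappa(w):\ w\ge-a\mathbf1,\ \pi_p(w)\le0\text{ for all }p\in\mathcal K\}.\tag{15}$$

It is feasible and bounded. We have $V/\gamma\ge\kappa+\delta^{-1}\max_{p\in\mathcal K}\pi_p$, with equality at feasible points. Take $1/\delta$ larger than the sum of the entries of an optimal multiplier vector of (15), for each of the finitely many sets $\mathcal K$. Then the set $F$ of minimisers of $V$ on $w\ge-a\mathbf1$ is the solution set of (15).

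Lemma 3 identifies $F$. In Stage 1, $F=\{\omega_k^i\}$. In Stages 2 and 3, $F$ lies in the convex hull of the $e(u_r)$ if $J-1\notin\mathcal K$, and in that of the $e(v_r)$ otherwise. The latter case occurs exactly when $k>k^*$ and $i\in S$. In all cases $\omega_k^i\in F$ and $\min V\le2\gamma$.

The slopes $\xi_{k-1}$ and $\xi_{k-2}$ have opposite signs. A convex combination of $\Gamma_{k-1}$ and $\Gamma_{k-2}$ therefore eliminates $\xi$, and bounds (14) from below by

$$V(w)+\tfrac12\xi_{k-1}\xi_{k-2}+\varepsilon c(w).\tag{16}$$

Here $c$ is a combination of $c_{k-1}$ and $c_{k-2}$ with positive weights of sum at most one. In particular, $c(\omega_k^i)=0$.

A coordinate is absent from $c$ only if it is nonzero in an input at step $k$, or in inputs at both steps $k-1$ and $k+1$. In Stages 2 and 3, the second case implies the first, because Stage 1 ends with the zero input and $P\ge3$. Hence $c>0$ on $F\setminus\{\omega_k^i\}$.

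Hoffman's bound [15] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. It gives $V(w)\ge\min V+\nu\operatorname{dist}(w,F)$ on the domain, with one $\nu>0$ for all $\mathcal K$. Since $c$ is $\sqrt D$-Lipschitz, $\omega_k^i$ is the unique minimiser of (16) once $\varepsilon\sqrt D<\nu$.

At $(\tau_k,\omega_k^i)$, both $\Gamma_{k-1}$ and $\Gamma_{k-2}$ equal $\frac12\xi_{k-1}\xi_{k-2}$. For $m\le k-3$ they exceed $\Gamma_m$ there by

$$\tfrac12(\xi_m-\xi_{k-1})(\xi_m-\xi_{k-2})-\varepsilon\xi_m^2c_m(\omega_k^i)\ge(\tfrac18-\varepsilon M)\xi_m^2>0.$$

So (14) attains the minimum of (16) at this point. Any minimiser of (14) must have $w=\omega_k^i$, and the opposite slopes then force $\xi=\tau_k$. This completes the induction and shows that $Q_k^i\le2\gamma=\Phi^*-\gamma$.

*Step 4: the errors.* For every $i$, Assumption 2 gives

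$$\pi_{J-1}(w_k^i)\to1-|S|/N\ge1/N,\qquad\kappa(w_k^i)\to1+|S|/N.$$

The same limits hold at the running means. Since $\Phi\ge\Lambda_{J-1}$, the first bound in (10) follows if $\delta\le1/(8N)$.

For large $k$ we have $1\le p(k)\le D$, so

$$\mathbf1^Tg_j(x_k^j)=-\mathbf1^T\nabla\Lambda_{p(k)}\ge\delta^D-2D\gamma\ge2\gamma$$

for small $\delta$. Also $g_{j'}(x_k^{j'})=-\nabla\Gamma_k\to\mathbf0$. The second bound in (10) follows. ■

The proof of (i) is unchanged if (6) is restricted to a box in the orthant that contains a dual optimum, which makes boundedness automatic. In (ii), neither a different tie-breaking rule nor projection of the samples onto the orthant changes the run.

*Corollary 5:* Let Assumptions 2 and 3 hold.

(i) For $W$ as in Lemma 2, the tracker (7) is safe if and only if $\theta\le\theta^*(W)$.

(ii) A tracker with $\sum_i\mu_k^i=\sum_iy_k^i$ for all inputs is safe if and only if $\mu_k^i=\frac1N\sum_jy_k^j$ for all inputs.

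(iii) Suppose that $H_0$ is diagonal, so no agent uses another's solution in the step in which it is computed. If the tracker is safe, then $\theta\le1/N$. It then needs at least $(N-1)\ln(1/\epsilon)$ steps to achieve $|x_k^i-x_i^*|\le\epsilon$ on the problem $f_i=x^2/2$, $g_i=x$, $\mathcal X_i=[-1,1]$, started from $y_0^i=1$.

(iv) Consider the iteration [1, (11)–(12)] with $N\ge3$ and constant, positive, doubly stochastic weights $W$. On some problem, the failure of one link for one step, with the weights adjusted for that step, produces the errors of Theorem 4(ii) and prevents consensus.

*Proof:* (i) Combine Lemma 2 and Theorem 4.

(ii) Here $\mathbf1^TH_t=\mathbf0$ for $t\ge1$. Nonnegativity is therefore equivalent to $H_t=0$ for $t\ge1$, in which case $H_0=\Pi$.

(iii) Assumption 3 gives $H_0=\theta I$, and nonnegativity gives $H_0\le\Pi$ entrywise. In the stated problem every cut has positive slope, so $y_k^i=0$ for $k\ge1$. Thus $|x_k^i-x_i^*|=(1-\theta)^k\ge e^{-k/(N-1)}$.

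(iv) Take distinct $j,j',l$ and $G=S=\mathcal N\setminus\{l\}$. Since $H_1=W-I$, we have $h_1=-W_{jl}<0$, so (9) holds. Let the link $\{j,l\}$ fail when the data of step $k^*$ are exchanged. Agent $l$ is idle, so only the loss of $\ell_{k^*}^j$ matters. All samples at step $k^*$ agree, so the adjusted weights have no effect. The run is therefore the one constructed above.

For $k\ge k^*+2$, the increments $y_k^i-y_{k-1}^i$ of agents $j$ and $l$ differ by a vector of norm $2$. By (7) with $\theta=1$, the samples cannot reach consensus. ■

For example, $\theta^*=1/N$ when $W=\Pi$, and $\theta^*=\sin^2(\pi/(2N))$ on a ring with edge weights $1/4$. The undamped choice $\theta=1$ exceeds the threshold of Lemma 2 by a factor of at least $N$.

## IV. A Scalar Example

We now give an explicit run with $s=1$ and $N=3$ that satisfies all assumptions of [1]. It uses (7) with $\theta=1$ and time-varying weights.

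The example also covers the summed cuts of [1, Algorithm 1]. There, at each step, an agent stores its new cut plus the received cut of each other agent that is tightest at its own sample, as in [1, (20)–(24)]. We include the cuts of step $0$, without which the first local problem has no constraint on its objective.

*The problem.* Agents 2 and 3 are idle. Put $d_m=10^{-m^2}$ and, for $n\ge0$,

$$p_0=37,\quad p_1=0,\quad p_{2n+2}=25+3^{-n}+10\cdot6^{-n},\quad p_{2n+3}=13-3^{-n}.$$

The even terms decrease to $25$ and the odd terms increase to $13$. Let $\lambda_m$ be the line through $(p_{m+1},-d_{m+1})$ and $(p_{m+2},-d_{m+2})$. Its slope has sign $(-1)^m$ and magnitude in $[d_{m+1}/72,\,d_{m+1}/12]$.

Assign to agent 1 the cut $\lambda_m$ at $p_m$, and the cut $\lambda_1$ on all of $[0,11]$. To check (3), let $y$ be a point to which $\lambda_m$ is assigned. It lies at least $3^{-m}$ beyond $p_{m+2}$, in the direction in which $\lambda_m$ increases. Hence

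$$\lambda_m(y)\ge3^{-m}d_{m+1}/72-d_{m+2}\ge5d_{m+2}.$$

For $m'>m$, we have $\lambda_{m'}(y)\le37d_{m'+1}/12\le4d_{m+2}$. For $m'<m$, the point $y$ lies between $p_{m'+1}$ and $p_{m'+2}$, so $\lambda_{m'}(y)\le-d_{m'+2}$. With $q=\min\{m,m'\}$, both cases give

$$\lambda_m(y)-\lambda_{m'}(y)\ge d_{q+2}\ge d_{q+1}^2/100.$$

The two slopes differ by at most $d_{q+1}/6$. Thus (3) holds with $\sigma=1/2$, and Lemma 1 supplies agent 1.

The unique minimiser of $\max\{\lambda_0,\dots,\lambda_m\}$ on $y\ge0$ is $p_{m+1}$. For $m=0$, this holds because the slope is positive. For $m\ge1$, the last two lines cross there with opposite slopes, and all earlier lines are lower.

*The run.* Start from $y_0^i=37$. The data of step $0$ are exchanged on the complete graph, and those of step $1$ on the link $\{1,3\}$. Later steps use $\{1,2\},\{1,3\},\{2,3\}$ in rotation. Every active link has weight $1/3$.

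At step $1$, all local solutions and samples are $0$. At step $2$, both vectors equal $(36,0,36)$. From then on $y_k^2=0$ and $y_k^3=36$. With $\alpha=3^{-n}$ and $\beta=6^{-n}$, the remaining values are:

| $k$ | $y_k^1$ | $\mu_k^1$ | $\mu_k^2$ | $\mu_k^3$ | $\ell_k^1$ | link |
|---|---|---|---|---|---|---|
| $3n+2$ | $p_{2n+2}$ | $25+\alpha+10\beta$ | $19+\alpha-20\beta$ | $17-\alpha+20\beta$ | $\lambda_{2n+2}$ | $\{1,2\}$ |
| $3n+3$ | $p_{2n+3}$ | $11-\alpha-10\beta$ | $21+\alpha-10\beta$ | $17-\alpha+20\beta$ | $\lambda_1$ | $\{1,3\}$ |
| $3n+4$ | $p_{2n+3}$ | $13-\alpha$ | $21+\alpha-10\beta$ | $15-\alpha+10\beta$ | $\lambda_{2n+3}$ | $\{2,3\}$ |

Each row follows from the previous one by moving the two linked samples a third of their difference towards each other, and adding $y_k^1-y_{k-1}^1$ to the first sample.

Agent 2 receives from agent 1 only cuts of positive slope, so $y_k^2=0$. Agent 3 receives from agent 1 only $\lambda_0$ and $\lambda_1$, so $y_k^3=36$ for $k\ge2$. With summed cuts nothing changes: agent 1 stores the same lines, agent 2 stores only increasing lines, and agent 3 stores $\lambda_0$ and $\lambda_1$ at its first two samples.

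*The failure.* The samples approach the cycle $(25,19,17)$, $(11,21,17)$, $(13,21,15)$. They neither agree nor converge, although every local problem has a unique solution.

Since $\lambda_m\to0$ uniformly on bounded sets, $\Phi^*=0$. But $\Phi(11)=\lambda_1(11)>0$, so the cluster point $11$ is not optimal. At every third step, $x_k^1$ equals the positive constant $-\nabla\lambda_1$, which violates the coupling constraint. Thus [1, Theorem 3] fails, as does the primal convergence deduced from it.

## V. Conclusion

For separate dual models and trackers satisfying Assumptions 2 and 3, external positivity is necessary and sufficient for primal convergence in all admissible runs. This excludes every average-preserving tracker in the class except exact averaging. It also gives the exact safe gain of the damped first-order tracker with irreducible, symmetric, positive semidefinite weights. The counterexamples are worst-case constructions and say nothing about typical instances. We leave open the corresponding criteria for time-varying trackers, for other common-input responses and for summed cuts.

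## References

[1] T. Zhong and D. Angeli, "A cutting plane-based distributed algorithm for non-smooth optimisation with coupling constraints." Statements and numbering refer to the authors' manuscript.

[2] J. E. Kelley, "The cutting-plane method for solving convex programs," *J. SIAM*, vol. 8, no. 4, pp. 703–712, 1960.

[3] M. Bürger, G. Notarstefano, and F. Allgöwer, "A polyhedral approximation framework for convex and robust distributed optimization," *IEEE Trans. Autom. Control*, vol. 59, no. 2, pp. 384–395, 2014.

[4] M. Zhu and S. Martínez, "Discrete-time dynamic average consensus," *Automatica*, vol. 46, no. 2, 2010.

[5] S. S. Kia, B. Van Scoy, J. Cortés, R. A. Freeman, K. M. Lynch, and S. Martínez, "Tutorial on dynamic average consensus: The problem, its applications, and the algorithms," arXiv:1803.04628.

[6] T. Zhong and D. Angeli, "Distributed cutting plane method via sample point consensus," *IEEE Trans. Autom. Control*, vol. 70, no. 8, pp. 5499–5506, 2025.

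[7] H. Taghavian and M. Johansson, "External positivity of discrete-time linear systems: Transfer function conditions and output feedback," *IEEE Trans. Autom. Control*, vol. 68, no. 11, pp. 6649–6663, 2023.

[8] W. Ben-Ameur and J. Neto, "Acceleration of cutting-plane and column generation algorithms: Applications to network design," *Networks*, vol. 49, no. 1, 2007.

[9] A. Pessoa, R. Sadykov, E. Uchoa, and F. Vanderbeck, "Automation and combination of linear-programming based stabilization techniques in column generation," *INFORMS J. Comput.*, vol. 30, no. 2, 2018.

[10] N. Sugishita, A. Grothey, and K. McKinnon, "Incremental cutting-plane method and its application," arXiv:2110.12533.

[11] F. Iutzeler, J. Malick, and W. de Oliveira, "Asynchronous level bundle methods," *Math. Program.*, vol. 184, 2020.

[12] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," arXiv:2001.07999.

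[13] J. Bolte, C. W. Combettes, and E. Pauwels, "The iterates of the Frank–Wolfe algorithm may not converge," arXiv:2202.08711.

[14] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, 2017.

[15] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

[16] P. Flajolet and R. Sedgewick, *Analytic Combinatorics*. Cambridge University Press, 2009.

## Appendix I: Proofs of the Lemmas

### A. Lemma 1

Write $\ell_k(y)=-b_k-y^Tx_k$ and define

$$f(x)=\sup_k\Big\{b_k-\mu_k^T(x-x_k)+\tfrac\sigma2\|x-x_k\|^2\Big\}.$$

This function is finite and $\sigma$-strongly convex. Condition (3) says that every term is at most $b_m$ at $x_m$, so $f(x_m)=b_m$. The $k$th term then shows that $x_k$ is the unique minimiser of $f(x)+\mu_k^Tx$. Take any box whose interior contains $\mathbf0$ and all the $x_k$. ■

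### B. Lemma 2

We use the classical renewal decomposition of a random walk, in matrix form. Fix $i$ and put $B=B_i$. The off-diagonal part of column $i$ of $W$ is $q=(I-B)\mathbf1\ge\mathbf0$.

Since $W-\Pi$ is positive semidefinite, all diagonal entries of $W$ are at least $1/N$. Together with irreducibility, this places the largest eigenvalue $\rho$ of $B$ in $(0,1)$. The Rayleigh quotient at $\mathbf1$ gives

$$0<1-\rho\le\frac{1-W_{ii}}{N-1}\le\frac1N\le W_{ii}.\tag{17}$$

Let $R=(I-\zeta W)^{-1}$. By block inversion,

$$R_{ii}^{-1}=1-\zeta W_{ii}-\zeta^2q^T(I-\zeta B)^{-1}q,$$

and the rest of column $i$ is $\zeta(I-\zeta B)^{-1}q\,R_{ii}$. So column $i$ of $H(\zeta)$ has nonnegative coefficients if and only if $H^{ii}(\zeta)$ does.

Take an orthonormal eigenbasis $e_m$ of $B$, with eigenvalues $\beta_m\in[0,\rho]$, that includes a nonnegative Perron vector. Put $a_m=(1-\beta_m)(\mathbf1^Te_m)^2$. Then $\sum_ma_m=1-W_{ii}$, and substitution in (8) gives

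$$H^{ii}(\zeta)=\frac{\theta}{(1-(1-\theta)\zeta)\,U(\zeta)},\qquad U(\zeta)=1+\sum_m\frac{a_m\zeta}{1-\beta_m\zeta}.$$

The denominator has constant term $1$. Its coefficient of $\zeta$ is $\theta-W_{ii}$, and its coefficient of $\zeta^t$, $t\ge2$, is $\sum_ma_m\beta_m^{t-2}(\beta_m-1+\theta)$. If $\theta\le1-\rho$, these are all nonpositive, using (17) for the first. A geometric expansion then shows that $H^{ii}$ has nonnegative coefficients.

If $\theta>1-\rho$, put $\zeta_0=1/\rho$. The function $U$ is positive on $[0,\zeta_0)$ and has a pole at $\zeta_0$, while $1-(1-\theta)\zeta>0$ on $[0,\zeta_0]$. So the rational function $H^{ii}$ has no pole in $[0,\zeta_0]$ and vanishes at $\zeta_0$.

Pringsheim's theorem [16, Theorem IV.6] states that a power series with nonnegative coefficients and finite radius of convergence $r$ is singular at $r$. If $H^{ii}$ had nonnegative coefficients, its series would therefore converge at $\zeta_0$, to a value of at least $\theta>0$. This is a contradiction. Taking the minimum over $i$ completes the proof. ■

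### C. Lemma 3

Take $\delta M<\min\{\theta/8,\chi\}$.

(i) Up to step $k^*$ all inputs are common. By (5), the common output $w_k$ lies in $[-a,a]^D$, and $w_1\le(2-\theta a)\mathbf1\le-\mathbf1$. The coordinates $u_r,v_r$ with $r\ge1$ then stay nonpositive, so no index $D+1+r$ with $1\le r\le L$ is reported.

Proceed by induction along the list $1,\dots,D+1,J-1$, and let $p$ be its first unreported member. Then $\pi_p(w_k)\ge1$, for the following reasons:

- if $p\le D$, coordinate $p$ of the input has equalled $-a$ since step $1$;
- if $p=D+1$, then $w_k\le\mathbf0$;
- if $p=J-1$, all $v$-coordinates of $w_k$ are nonpositive.

As $\delta M<1$, the index $p$ beats $0$ and all larger indices. Until $p$ is reported, the input is a fixed point at which the functions $\pi_{p'}$ earlier in the list are nonpositive. The output converges to that point, so $p$ is reported after finitely many steps.

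(ii) Since $J-1$ is reported at $k^*$, every coordinate of $w_{k^*}$ is at least $-\delta M$. Every coordinate is at most $1$, and those with $r\ge1$ are at most $0$. For $m\ge1$, Assumption 3 gives

$$w_{k^*+m}^i=(1-\theta)^mw_{k^*}+\sum_{t=0}^{m-1}\sum_lH_t^{il}\,\omega_{k^*+m-t}^l.\tag{18}$$

If $m\le L$, the coordinates $u_m,v_m$ occur in the sum only at $t=0$. Hence

$$\pi_{D+1+m}(w_{k^*+m}^j)\ge\theta-2\delta M-\theta/2\ge\theta/4.$$

If $m>L$, consider the coordinate used by the group $G$ at step $k^*+m-L$. In Stage 3 no agent outside $G$ uses it, and it occurs in (18) only at lag $L$ and at lags of at least $P$. Its value in $w_{k^*+m}^j$ is therefore at most

$$h_L+\sum_{t\ge P}|h_t|\le-\chi.$$

In both cases, some index in $\{1,\dots,J-2\}$ beats $0$, $J-1$ and $J$.

For $1\le r\le L$, the coordinates $u_r,v_r$ are nonpositive at steps $1,\dots,k^*+r-1$, so $D+1+r$ is not reported then. As $k\to\infty$, (18) gives $\pi_{D+1+r}(w_k^j)\to-\theta/2$ and $\pi_{D+1}(w_k^j)\to0$. Meanwhile, some $\pi_p$ with $1\le p\le D$ is at least $\chi$ at each step. Eventually only such indices are reported.

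(iii) By (18) and the choice of $a$, the outputs after $k^*$ also lie in $[-a,a]^D$.

The input sequence is determined by the finitely many times of first report in (i). It therefore belongs to a countable family that does not depend on $\delta$. For each member of this family, $w_k^j$ approaches a $P$-periodic sequence. So the closure of $\{w_k^j\}$ lies in a countable set $\Omega$ that does not depend on $\delta$.

For $w\in\Omega$ and $p\ne p'$ with $\pi_p(w)>0$, the equation $\delta^p\pi_p(w)=\delta^{p'}\pi_{p'}(w)$ has at most one positive root. Choose $\delta$ outside this countable set of roots.

By the proofs of (i) and (ii), $\max_p\delta^p\pi_p(w_k^j)$ is positive and bounded away from zero for $k\ge1$. The maximising index is thus unique on the compact closure of $\{w_k^j:k\ge1\}$. It is also unique at $w_0^j$. The difference between the largest and second largest values is continuous in $w$, so it has a positive lower bound on these points. ■
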